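# WHEN IS THE PLANTED MOTIF THE OPTIMUM OF THE TOTAL DISTANCE SCORE?

Claude

*Autonomous unpublished manuscript*

Many motif finders rank a pattern by its total Hamming distance to the input sequences. The guarantees for the voting algorithms of Liu, Ma and Wang [1] assume that the planted motif has the best score. We study when this assumption holds in the VM model, for a fixed mutation rate $0<p<3/4$ and motif length $L\to\infty$. For all but an $O(1/L)$ fraction of motifs, we find a sharp threshold on the sequence length $m$. Below it, enough sequences make the motif the unique optimum. Above it, enough sequences make another pattern win. The threshold is finite exactly when the motif has a border, that is, a proper prefix that is also a suffix. For a uniform random motif, the probability of the first outcome tends to 1 if and only if $m=o((16(1-p))^L)$, and it tends to $0.6877\ldots$ when $m\ge(16(1-p))^L$. When $m$ grows exponentially in $L$ with a base less than 4, we also find the exact exponent of the number of sequences needed for a random motif to be optimal.

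## 1. INTRODUCTION

A motif finder searches a set of DNA sequences for a short pattern that occurs, with errors, in all of them. A common way to score a pattern $t$ is to find the closest substring in each sequence and add up the Hamming distances. Minimizing this *total distance* is the consensus pattern problem, which is NP-hard and has a polynomial time approximation scheme [2].

Motif finders are usually tested on the planted models of Pevzner and Sze [3]. In their VM model, each of $n$ random sequences of length $m$ receives a copy of a motif $c$ of length $L$, whose letters mutate independently with probability $p$. Liu, Ma and Wang [1] analyzed two voting algorithms in this model, in order to explain why many sequences help. Both algorithms output the candidate with the smallest total distance. Accordingly, both recovery theorems (Theorems 3.1 and 3.2 in Ref. 1) assume that $c$ minimizes the total distance over all strings of length $L$. We ask whether a large number of sequences makes this assumption true.

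The closest earlier work concerns spurious motifs. Buhler and Tompa [4], Keich and Pevzner [5], and Zia and Moses [6] estimate when a random sample of a given size contains patterns as strong as a planted one. Fu, Kao and Wang [7] and Fu, Fu and Xue [8] prove recovery by other algorithms, when the mutation rate is small and $L$ is at least a sufficiently large multiple of $\log m$. To our knowledge, no threshold has been proved for $c$ to be the exact optimum of the total distance.

Besides sampling noise, the score has a bias that more sequences cannot remove. Guibas and Odlyzko [9] showed that the chance that a random text avoids a word depends on how the word overlaps itself, and some significance tests for motifs account for this [10]. The total distance does not. It can therefore converge to a wrong answer, as parsimony can in phylogeny [11]. We compare this bias with the planted signal, over all $4^L$ patterns at once.

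We prove three results. In each, $p\in(0,3/4)$ is fixed, $\theta=1-p$ and $L\to\infty$. First, for all but an $O(1/L)$ fraction of motifs, we find the sequence length at which the score stops converging to $c$ as $n\to\infty$. It is $\lambda^*(c)(16\theta)^L$, with an explicit coefficient that is infinite for unbordered motifs (Theorem 3.1). Since $16\theta>4$, the score remains correct long after every pattern is expected to occur exactly in every sequence. Second, some motifs must be excluded. For $p\ge0.7$ and $L<m\le e^{o(L)}$, the motif $AA\cdots A$ loses to one of its neighbors (Theorem 3.2). Third, for a random motif and $m=e^{(\kappa+o(1))L}$ with $0<\kappa<\log4$, we determine the exponential growth rate of the number of sequences needed for $c$ to be optimal (Theorem 4.2).

For example, take the rate $p=0.27$ used in Ref. 1 and a random motif. The length condition of Theorem 3.1 in Ref. 1 allows $m$ up to about $1.05^L$. Our results show that $O(L^3)$ sequences make the motif optimal up to about $1.66^L$, that $m^2$ sequences do so from there up to $4^L$, and that sufficiently many sequences do so as long as $m=o(11.68^L)$. For $m\ge11.68^L$, about 31% of all motifs lose as $n\to\infty$.

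## 2. PROBABILITY MODEL

Let $\Sigma=\{A,C,G,T\}$, $p=\frac34-\epsilon$ and $\theta=1-p=\frac14+\epsilon$, where $0<\epsilon<\frac34$ is fixed. A string $s$ of length $m\ge L$ has $N=m-L+1$ *windows*, which are its substrings of length $L$. For $t\in\Sigma^L$, let $d(t,s)$ be the least Hamming distance between $t$ and a window of $s$. A window within distance $r$ of $t$ is an *$r$-hit* for $t$.

Given $c\in\Sigma^L$, a VM sequence $s$ is generated from a uniform string $\bar s\in\Sigma^m$ and a uniform position $h\in\{1,\ldots,N\}$. Window $h$ of $\bar s$ is overwritten by a copy of $c$. Each letter of the copy is independently kept with probability $\theta$ and changed to each other letter with probability $p/3$. The input consists of $n$ independent VM sequences $s_1,\ldots,s_n$ with the same $c$. Put
$$T(t)=\sum_{i=1}^n d(t,s_i),\qquad F(t)=E\,[d(t,s)\mid c].$$

**Definition 2.1.** The score is *consistent* for $c$ if $F(c)<F(t)$ for every $t\ne c$. It is *misleading* for $c$ if $F(t)<F(c)$ for some $t$.

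By the strong law of large numbers, in the first case $c$ is almost surely the unique minimizer of $T$ for all large $n$. In the second case, $c$ almost surely fails to minimize $T$ for all large $n$.

**Definition 2.2.** A string $t\in\Sigma^L$ has a *border* of length $b$, where $1\le b<L$, if its first $b$ letters equal its last $b$ letters. Its *border weight* is $w(t)=\sum_b4^b$, summed over its border lengths. It is *unbordered* if $w(t)=0$.

For $|k|<L$, let $\mu_k(t)$ be the number of indices $j$ with $1\le j,j+k\le L$ and $t[j]\ne c[j+k]$. We measure the similarity of $t$ to $c$ by
$$\gamma(t)=\max_{|k|<L}\Big(\frac1{4\theta}\Big)^{|k|}\Big(\frac p{3\theta}\Big)^{\mu_k(t)}.$$
Then $\gamma(c)=1$. Since $p/3<1/4$, every $t\ne c$ has $\gamma(t)\le\frac1{4\theta}$, that is, $1-\gamma(t)\ge\epsilon/\theta$.

**Definition 2.3.** The *critical coefficient* of $c$ is
$$\lambda^*(c)=\min_{t:\,w(t)<w(c)}\frac{1-\gamma(t)}{w(c)-w(t)},$$
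with $\lambda^*(c)=\infty$ if $c$ is unbordered.

Unbordered strings of every length exist, so a bordered motif satisfies
$$\frac{\epsilon}{\theta\,w(c)}\le\lambda^*(c)\le\frac1{w(c)}.\tag{1}$$
The left inequality is an equality whenever an unbordered string can be obtained by deleting a letter at one end of $c$ and adding a letter at the other end.

Throughout, $L$ is sufficiently large and logarithms are natural. Unless stated otherwise, the bounds in $O(\cdot)$ and $o(\cdot)$ depend only on $p$, and are uniform in $m$, $c$ and $t$. We write
$$\pi_r=\Pr(\mathrm{Bin}(L,\tfrac34)\le r),\qquad g_r=\Pr(\mathrm{Bin}(L,p)\le r),\qquad B_r=(1-\pi_r)^N.$$
A string has $3L$ neighbors, so $\pi_{r+1}\le4L\pi_r$. With $A_r(t)=\Pr(d(t,s)>r\mid c)$, we have $F(t)=\sum_{r=0}^{L-1}A_r(t)$.

## 3. CONSISTENCY OF THE SCORE

We first estimate the effects of the background and of the planted copy separately. We then combine them, with additive errors for short sequences and multiplicative errors for long ones. We use Hoeffding's inequality [12] in the following form.

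**Lemma 3.1.** *Let $X$ be a sum of $n$ independent variables, each taking values in an interval of length $\ell$. For $y>0$, both $\Pr(X\ge EX+y)$ and $\Pr(X\le EX-y)$ are at most $e^{-2y^2/(n\ell^2)}$.*

### 3.1. Typical Motifs

In a uniform random sequence, let
$$\Delta_r(t)=\sum_{k=1}^{L-1}\Pr(\text{windows $1$ and $1+k$ are both $r$-hits for }t).$$

**Definition 3.1.** A string $c\in\Sigma^L$ is *typical* if

(a) for each $1\le k\le L/2$, at least $L/4$ indices $j$ have $c[j]\ne c[j+k]$, and

(b) $\Delta_r(c)\le L^3\pi_r^2$ for each $0\le r<L$.

Since $\Delta_0(c)=16^{-L}w(c)$, a typical motif has $w(c)\le L^3$.

**Lemma 3.2.** *A uniform random $c$ is typical with probability $1-O(1/L)$.*

**Proof.** Identify $\Sigma$ with $\mathbb Z_4$. If the vertices of a forest carry independent uniform letters, the differences along its edges are independent and uniform. Hence the count in (a) is $\mathrm{Bin}(L-k,\frac34)$, with mean at least $3L/8$. By Lemma 3.1, (a) fails with exponentially small probability.

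For (b), let $\bar s$ be uniform and independent of $c$. For fixed $k\geq 1$, the $2L$ pairs $\{c[j],\bar s[j]\}$ and $\{c[j],\bar s[j+k]\}$ form disjoint paths. So the distances from $c$ to the two windows are independent, and $E\Delta_r(c)=(L-1)\pi_r^2$. By Markov's inequality and a union bound over $r$, (b) fails with probability at most $1/L$. □

### 3.2. Background Windows and Planted Windows

Fix $t$ and $r$. Let $u_i$ be the probability that the first $i$ windows of a uniform sequence contain no $r$-hit for $t$, with $u_i=1$ for $i\le0$. The next lemma is a simple form of the standard Poisson approximation [13]. Its lower bound holds for every pattern, however repetitive.

**Lemma 3.3.** *For all $i\ge0$,*
$$(1-\pi_r)^i-L\pi_r\le u_i\le(1-\pi_r)^i+\Delta_r(t)/\pi_r.$$

**Proof.** For $i\ge1$, let $E_i$ be the event that window $i$ is a hit and no window $j\le i-L$ is a hit. Then $\Pr(E_i)=\pi_ru_{i-L}$. The first hit is at $i$ with probability $u_{i-1}-u_i$, so
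$$\pi_ru_{i-L}-\Delta_r(t)\le u_{i-1}-u_i\le\pi_ru_{i-L}.\tag{2}$$
Also $u_{i-1}\le u_{i-L}\le u_{i-1}+L\pi_r$. Therefore $u_i-(1-\pi_r)u_{i-1}$ lies between $-L\pi_r^2$ and $\Delta_r(t)$. Iterating from $u_0=1$ proves the lemma. □

Now consider a VM sequence. Window $h+k$ has *offset* $k$. We call it *near* if $|k|<L$, *remote* if $|k|\ge2L-1$, and *intermediate* otherwise. Given $h$, the remote windows form two possibly empty runs of $N_1$ and $N_2$ windows, where $N-4L\le N_1+N_2\le N$. The two runs and the set of near windows use disjoint letters, so they are independent. There are fewer than $2L$ intermediate windows, and they contain no planted letter.

To define all near windows even when $h$ is close to an end, extend $s$ on both sides by uniform letters. Let $X_k(t)$ be the distance from $t$ to the window of offset $k$ in the extended sequence, and let
$$G_r(t)=\Pr\Big(\min_{|k|<L}X_k(t)\le r\Big).$$
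This probability does not depend on $h$. For $0\le\ell\le L$, let $Y_\ell$ be the sum of independent $\mathrm{Bin}(L-\ell,p)$ and $\mathrm{Bin}(\ell,\frac34)$ variables. Put
$$r_0=\lfloor(p+\epsilon/16)L\rfloor,\qquad \xi=e^{-\epsilon^2L/200}.$$

**Lemma 3.4.** *We have $\Pr(Y_0\ge r_0)\le\xi$. If $\ell\ge L/8$ and $r\le r_0$, then $\Pr(Y_\ell\le r)\le\xi g_r$. In particular, $\pi_r\le\xi g_r$ for $r\le r_0$.*

**Proof.** The first claim follows from Lemma 3.1, and it gives $g_{r_0}\ge\frac12$. For $\ell\ge L/8$ we have $EY_\ell\ge(p+\epsilon/8)L$, so
$$\Pr(Y_\ell\le r_0)\le e^{-\epsilon^2L/128}\le\xi g_{r_0}.$$
It remains to show that $\Pr(Y_\ell\le r)/g_r$ is nondecreasing in $r$. Let $H_y$ count the elements at most $\ell$ in a uniform $y$-subset of $\{1,\ldots,L\}$. Then
$$\frac{\Pr(Y_\ell=y)}{\Pr(Y_0=y)}=(4\theta)^{-\ell}\,E\big[(3\theta/p)^{H_y}\big].$$
This ratio is nondecreasing in $y$, because $3\theta/p>1$ and $H_y$ increases stochastically with $y$. Its average over $y\le r$, with weights $\Pr(Y_0=y)$, is therefore nondecreasing in $r$. The last claim is the case $\ell=L$. □

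**Lemma 3.5.** *Let $c$ be typical and let $Y'\sim\mathrm{Bin}(L-1,p)$.*

(1) *For $t\ne c$ and $r\le r_0$, $\;G_r(t)\le g_r-\epsilon\Pr(Y'=r)+2L\xi g_r$.*

(2) *For every $t$, $\;G_0(t)=\theta^L(\gamma(t)+O(L\xi))$.*

**Proof.** Put $\ell_k=|k|+\mu_k(t)$. The variable $X_k(t)$ is a sum of $L$ independent mismatch indicators. Of these, $L-\ell_k$ have mean $p$, and the rest have mean $\frac34$ or $1-\frac p3>\frac34$. So $X_k(t)$ stochastically dominates $Y_\ell$ for every $\ell\le\ell_k$.

At most one offset has $\ell_k<L/8$. Indeed, suppose that $k<k'$ both do. Then $k'-k<L/4$, and more than $3L/4$ indices $j$ satisfy $c[j+k]=t[j]=c[j+k']$. This contradicts Definition 3.1(a).

By Lemma 3.4, the offsets with $\ell_k\ge L/8$ contribute at most $2L\xi g_r$ to $G_r(t)$. If $t\ne c$, the remaining offset has $\ell_k\ge1$, so it contributes at most $\Pr(Y_1\le r)=g_r-\epsilon\Pr(Y'=r)$. This proves part (1). Part (2) follows from $g_0=\theta^L$ and $\max_k\Pr(X_k(t)=0)=\theta^L\gamma(t)$. □

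### 3.3. Short Sequences

Let
$$\Gamma=\sum_{r=0}^L\Pr(Y_0=r)B_r.$$
This is the probability that the planted copy is strictly closer to $c$ than each of $N$ independent uniform strings. Since $B_r$ decreases with $r$, we have $\Gamma\ge B_rg_r$ for every $r$. Although $\Gamma$ can be exponentially small, it outweighs the bias of the background.

**Lemma 3.6.** *Let $c$ be typical and $N\le6\cdot4^L$. Then every $t\ne c$ satisfies $F(t)-F(c)\ge\epsilon\Gamma/2$. Moreover, $\Gamma\ge e^{-12}\min\{\frac12,\frac1{LN\xi}\}$.*

**Proof.** Condition on $h$ and apply Lemma 3.3 to the two remote runs. The probability of no remote $r$-hit is at least $B_r-2L\pi_r$ for every pattern. For $c$ it is at most $B_r+4L\pi_r+2L^3\pi_r$. To bound $A_r(t)$ from below, use the independence of near and remote windows and a union bound over intermediate windows. To bound $A_r(c)$ from above, keep only the planted window and the remote windows. We get
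$$A_r(t)\ge(1-G_r(t))B_r-4L\pi_r,\qquad A_r(c)\le(1-g_r)B_r+6L^3\pi_r.\tag{3}$$

Let $\rho$ be the largest $r\le r_0$ with $N\pi_r\le6$. It exists because $\pi_0=4^{-L}$. Since $\pi_\rho\le\frac12$,
$$\Gamma\ge B_\rho g_\rho\ge e^{-12}g_\rho\ge e^{-12}\pi_\rho/\xi.\tag{4}$$
If $\rho=r_0$, then $g_\rho\ge\frac12$. Otherwise $N\pi_\rho\ge N\pi_{\rho+1}/(4L)\ge1/L$. This proves the bound on $\Gamma$.

Let $R$ be the smallest $r$ such that $r=r_0$ or $N\pi_r\ge L^2$, and put $\tau=B_R\Pr(Y_0\ge R)$. We claim that
$$\pi_R=O(L^4\xi\Gamma),\qquad\tau=O(\xi\Gamma).\tag{5}$$
If $\rho=r_0$, then $\pi_R\le\pi_\rho$. Otherwise $N\pi_R\le4L\cdot N\pi_{R-1}\le4L^3$, so $\pi_R\le4L^4\pi_\rho$. In both cases (4) gives the first estimate. For the second, if $N\pi_R\ge L^2$, then $\tau\le e^{-L^2}$, while $\Gamma\ge e^{-12}\theta^L$ by (4). Otherwise $R=r_0$, and $\tau\le\xi B_R\le2\xi B_Rg_R\le2\xi\Gamma$.

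Now let $t\ne c$. For $r\ge R$, (3) gives
$$A_r(t)-A_r(c)\ge-A_R(c)\ge-\tau-6L^3\pi_R.$$
For $r<R$, (3) and Lemma 3.5 give
$$A_r(t)-A_r(c)\ge\epsilon B_r\Pr(Y'=r)-2L\xi\Gamma-10L^3\pi_R.$$
Since $Y'$ is stochastically smaller than $Y_0$,
$$\sum_{r<R}B_r\Pr(Y'=r)\ge E[B_{Y'}]-B_R\Pr(Y'\ge R)\ge\Gamma-\tau.$$
Summing over $r$ and using (5), we obtain $F(t)-F(c)\ge\epsilon\Gamma-O(L^8\xi\Gamma)\ge\epsilon\Gamma/2$. □

### 3.4. Long Sequences

For longer sequences, $F(t)$ is governed by the probability that $t$ has no exact occurrence. In this subsection $a=4^{-L}$, and $u_i=u_i(t)$ refers to the radius $r=0$. Put
$$v(t)=\frac{w(t)}{1+aw(t)}.$$
The next lemma is a version of the asymptotics of Guibas and Odlyzko [9], and the recurrence (8) is theirs. We include a proof because we need an error bound that is uniform in both the pattern and the sequence length.

**Lemma 3.7.** *For every $t$ and all $i,j\ge0$,*
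$$u_{i+1}\ge(1-2a)u_i,\qquad u_{i+j}=u_iu_j(1+O(La)).\tag{6}$$
*There is a number $x$, depending only on $L$, such that*
$$\log u_i(t)=-xi+(1+O(La))\,i\,a^2v(t)+O(La).$$

**Proof.** The first inequality follows by induction from (2), since
$$u_{i-1}-u_i\le au_{i-L}\le a(1-2a)^{-(L-1)}u_{i-1}\le2au_{i-1}.$$
Thus changing $i$ by $O(L)$ changes $u_i$ by a factor $1+O(La)$.

Consider two runs of $i$ and $j$ windows on disjoint uniform letters, and a further window $y$ of uniform letters whose index lies between the two runs. Deleting from each run its $L$ windows nearest to $y$ makes both runs disjoint from $y$. Hence
$$\Pr(y=t\text{ and neither run contains }t)\le au_{i-L}u_{j-L}\le2au_iu_j.\tag{7}$$
Taking $L$ windows between the runs gives $u_{i+j+L}=u_iu_j(1+O(La))$. This proves (6).

By (6), $\log u_i$ is additive up to an error $O(La)$. By Fekete's subadditivity lemma, $x_t=-\lim_i(\log u_i)/i$ exists, and (6) gives $0\le x_t\le3a$. Dividing $|\log u_{ki}-k\log u_i|=O(kLa)$ by $k$ and letting $k\to\infty$, we get
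$$\log u_i=-x_ti+O(La).$$

To find $x_t$, let $P$ be the set of all $k$ such that $t$ has a border of length $L-k$, and let $f_i=u_{i-1}-u_i$. Split the event $E_i$ from the proof of Lemma 3.3 according to the first occurrence of $t$. This gives
$$au_{i-L}=f_i+\sum_{k\in P}4^{-k}f_{i-k}\qquad(i\ge1).\tag{8}$$
Let $U(z)=\sum_{i\ge0}u_iz^i$ and $C(z)=1+\sum_{k\in P}(z/4)^k$. For $0<z<e^{x_t}$, (8) becomes
$$a\big(z+\cdots+z^{L-1}+z^LU(z)\big)=C(z)\big(1+(z-1)U(z)\big).$$
As $z$ increases to $e^{x_t}$, $U(z)$ tends to infinity. Dividing by $U(z)$ and taking the limit yields
$$\phi(x_t)=\frac a{C(e^{x_t})},\qquad\text{where }\phi(y)=(e^y-1)e^{-Ly}.$$
On $[0,3a]$ we have $\phi'=1+O(La)$, so $\phi(x)=a$ has a unique solution $x$ there. Also $C(e^{x_t})=1+aw(t)(1+O(La))$. By the mean value theorem,
$$x-x_t=(1+O(La))\Big(a-\frac a{C(e^{x_t})}\Big)=(1+O(La))\,a^2v(t).\qquad□$$

**Lemma 3.8.** *If $N>6\cdot4^L$, then for all $c$ and $t$,*
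$$F(t)=u_N(t)\big(1-G_0(t)+O(La)\big).$$

**Proof.** First, we estimate $A_0(t)$. Given $h$, the remote windows avoid $t$ with probability $u_{N_1}u_{N_2}$, which is $u_N(1+O(La))$ by (6). If $L\le h\le N-L+1$, all near windows lie in $s$, and they independently avoid $t$ with probability $1-G_0(t)$. By (7), also requiring the intermediate windows to avoid $t$ costs $O(La)u_N$. The other values of $h$ have total probability at most $2L/N\le La$. Hence
$$A_0(t)=u_N\big(1-G_0(t)+O(La)\big).$$

Second, we show that the positive radii are negligible. Suppose that two uniform windows at distance $k<L$ are both 1-hits. The last $k$ letters of the second window are independent of the first window and contain at most one mismatch. Therefore, for every $t$,
$$\Delta_1(t)\le\pi_1\sum_{k\ge1}(3k+1)4^{-k}=\tfrac53\pi_1.$$
Let $H$ be the number of 1-hits in a block of $2L-1$ uniform letters. Then $EH=L\pi_1$ and $EH^2\le\frac{13}3L\pi_1$. Since $\pi_1\ge3La$,
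$$\Pr(H>0)\ge\frac{(EH)^2}{EH^2}\ge\frac9{13}L^2a.$$
The unplanted part of $s$ contains at least $\frac{N-1}{2L-1}-2\ge\frac N{2L}$ disjoint blocks, so $A_1(t)\le e^{-LNa/3}$. On the other hand, $u_N\ge e^{-3Na}$ by (6). As $Na>6$,
$$A_1(t)/u_N\le e^{-2L+18}=O(a).$$
Thus $\sum_{r\ge1}A_r(t)\le LA_1(t)=O(La)u_N$. □

### 3.5. The Threshold

A border multiplies the expected distance by about $\exp(Nw(t)16^{-L})$, while planting multiplies it by about $1-\theta^L\gamma(t)$. The two effects balance when $N$ is of order $(16\theta)^L$.

**Theorem 3.1.** *Fix $0<p<\frac34$ and $0<\delta<1$. For all sufficiently large $L$, every typical $c\in\Sigma^L$ and every $m\ge L$, the following hold.*

(1) *If $m\le(1-\delta)\lambda^*(c)(16\theta)^L$, the score is consistent for $c$. In particular, it is consistent for every $m$ if $c$ is unbordered.*

(2) *If $m\ge(1+\delta)\lambda^*(c)(16\theta)^L$, the score is misleading for $c$.*

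**Proof.** By (1) and $w(c)\le L^3$, we have $\lambda^*(c)\ge\epsilon/(\theta L^3)$. Since $16\theta>4$, the assumption of part (2) forces $N>6\cdot4^L$. Lemma 3.6 proves part (1) when $N\le6\cdot4^L$. So we may assume $N>6\cdot4^L$, and then $N=(1-o(1))m$.

Put $\lambda=N/(16\theta)^L$. Note that $La=o(\theta^L)$, because $\theta>\frac14$. Lemmas 3.5, 3.7 and 3.8 give, uniformly in $t$,
$$\log F(t)=-xN+\theta^L\big[(1+O(La))\lambda v(t)-\gamma(t)+o(1)\big].\tag{9}$$
Let $D(t)=\theta^{-L}\log(F(t)/F(c))$. If $w(t)<w(c)$, the two weights are distinct integers at most $L^3$, so (9) implies
$$D(t)=1-\gamma(t)-(1+O(L^6a))\,\lambda\,(w(c)-w(t))+o(1).\tag{10}$$

For part (1), we have $\lambda\le(1-\delta)\lambda^*(c)$ and $\lambda v(c)\le\lambda w(c)\le1$. Let $t\ne c$, and recall that $1-\gamma(t)\ge\epsilon/\theta$. If $w(t)\ge w(c)$, then $v(t)\ge v(c)$, and (9) gives $D(t)\ge\epsilon/\theta-o(1)>0$. If $w(t)<w(c)$, then (10) and Definition 2.3 give $D(t)\ge\delta(1-\gamma(t))-o(1)>0$.

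For part (2), let $t$ attain the minimum in Definition 2.3. Then (10) gives $D(t)\le-\delta(1-\gamma(t))+o(1)<0$. □

Nielsen [14] showed that the fraction of unbordered strings of length $L$ converges as $L\to\infty$. For four letters, the limit is $0.6877\ldots$

**Corollary 3.1.** *Fix $0<p<\frac34$, let $m=m(L)\ge L$, and let $Q_L$ be the probability that the score is consistent for a uniform random motif.*

(1) *$Q_L\to1$ if and only if $m=o((16\theta)^L)$.*

(2) *If $m\ge(\frac14+\delta)(16\theta)^L$ for a fixed $\delta>0$, then $Q_L\to0.6877\ldots$, and the score is misleading with probability $1-Q_L-o(1)$.*

**Proof.** By Lemma 3.2, we may ignore motifs that are not typical. A uniform motif has a border of length $b$ with probability $4^{-b}$. If $w(c)\ge4^b$, then $c$ has a border of length at least $b$. Hence $\Pr(w(c)\ge4^b)\le\frac434^{-b}$.

If $m=o((16\theta)^L)$, then (1) and Theorem 3.1 give $Q_L\ge1-\frac434^{-b}-o(1)$ for every fixed $b$. Otherwise there is a fixed $b$ with $m\ge2\cdot4^{-b}(16\theta)^L$ for infinitely many $L$. For these $L$, the score is misleading for every typical motif with a border of length $b$, so $Q_L\le1-4^{-b}+o(1)$.

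Finally, every bordered motif has $\lambda^*(c)\le\frac14$. In part (2), the score is therefore consistent for typical unbordered motifs and misleading for typical bordered ones. □

The failure belongs to the score, since the distribution of $s$ always determines $c$. Indeed, the distribution of $s[j]$ depends only on $c[1],\ldots,c[j]$, and it determines $c[j]$ once the earlier letters are known.

### 3.6. A Motif That Is Not Typical

When the mutation rate is high, a repetitive motif can lose even if it is very long compared with $\log m$.

**Theorem 3.2.** *Fix $0.7\le p<\frac34$, let $m>L$ with $\log m=o(L)$, and let $c=AA\cdots A$. For all sufficiently large $L$, some $t$ at Hamming distance 1 from $c$ has $F(t)<F(c)$.*

**Proof.** Let $t_j$ be $c$ with its $j$-th letter replaced by $C$. Let $y$ be a window of $s$ closest to $c$, and let $y'$ be an adjacent window. Since $c$ is constant, $d(c,y')\le d(c,y)+1$. If $y'[j]=C$, it follows that $d(t_j,y')\le d(c,y)$. Comparing $t_j$ with both windows gives
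$$d(t_j,s)-d(c,s)\le\mathbf 1\{y[j]=A\}-\mathbf 1\{y[j]=C\}-\mathbf 1\{y[j]=A,\ y'[j]=C\}.\tag{11}$$

Fix $\eta>0$. A window with at least $\eta L$ unplanted letters has expected distance at least $(p+\eta\epsilon)L$ from $c$. By Lemma 3.1 and $m=e^{o(L)}$, with probability $1-o(1)$ all such windows are farther from $c$ than the planted copy. So the fraction of unplanted letters in $y$ tends to 0 in probability.

In the planted copy, the frequencies of $A$, $C$, $AC$ and $CA$ converge in probability to $\theta$, $p/3$, $\theta p/3$ and $\theta p/3$. Averaging (11) over $j$ and taking expectations,
$$\frac1L\sum_{j=1}^L\big(F(t_j)-F(c)\big)\le\theta-\frac p3-\frac{\theta p}3+o(1)=\frac{\theta^2+3\theta-1}3+o(1).$$
The right side is negative for $\theta\le0.3$ and large $L$. □

## 4. THE NUMBER OF SEQUENCES

We now turn to finite samples. The gap in Lemma 3.6 gives an upper bound directly.

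**Theorem 4.1.** *Fix $0<p<\frac34$. Let $L$ be sufficiently large, $c$ typical and $L\le m\le6\cdot4^L$. If $n\ge12L^3/(\epsilon\Gamma)^2$, then $c$ is the unique minimizer of $T$ with probability at least $1-e^{-L/10}$. In particular, $n\ge\max\{m^2,C_pL^3\}$ suffices, where $C_p$ depends only on $p$.*

**Proof.** For $t\ne c$, the variables $d(t,s_i)-d(c,s_i)$ are independent, lie in $[-L,L]$, and have mean at least $\epsilon\Gamma/2$. By Lemma 3.1,
$$\Pr(T(t)\le T(c))\le e^{-n\epsilon^2\Gamma^2/(8L^2)}\le e^{-3L/2}.$$
A union bound over the $4^L$ patterns proves the first claim. The second follows from the lower bound on $\Gamma$ in Lemma 3.6. □

Under the condition $L>\frac9{8\epsilon^4}\log\frac{3m}\epsilon$ of Ref. 1, Lemma 3.1 gives $N\pi_{r_0}\to0$, so $\Gamma\ge B_{r_0}g_{r_0}\to1$. Thus $13L^3/\epsilon^2$ sequences supply, with high probability, the optimality assumption of their Theorem 3.1 for every typical motif. Our Theorem 3.2 shows that this does not extend to all motifs.

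We next show that the factor $\Gamma^{-2}$ is correct on the exponential scale. For the rest of this section, $c$ is uniform and limits are taken along a sequence with
$$\frac{\log m}L\to\kappa\in(0,\log4),\qquad\frac{\log n}L\to\nu\in(0,\infty).\tag{12}$$
Let $K(y,z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z}$. Let $\beta\in(0,\frac34)$ be the solution of $K(\beta,\frac34)=\kappa$, and put
$$J=\begin{cases}K(\beta,p)&\text{if }\beta<p,\\0&\text{if }\beta\ge p.\end{cases}$$
Since $K(\beta,z)$ increases with $z$ for $z>\beta$, we have $J<\kappa$.

Let $r_1$ be the largest radius with $N\pi_{r_1}\le L^{-2}$, and let $r_2$ be the smallest with $N\pi_{r_2}\ge L^2$. Then $N\pi_{r_1}\ge1/(4L^3)$ and $N\pi_{r_2}\le4L^3$. We use the standard estimate
$$\Pr(\mathrm{Bin}(L,z)\le r)=e^{-(K(\min\{y,z\},z)+o(1))L}\qquad\text{when }r/L\to y.$$
It shows that $r_1/L$ and $r_2/L$ tend to $\beta$, and hence that
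$$g_{r_1}=e^{-(J+o(1))L},\qquad g_{r_2}=e^{-(J+o(1))L}.\tag{13}$$

Let $\bar T(t)=\sum_id(t,\bar s_i)$ be the score before planting. Let $t$ be a uniform pattern, independent of everything else. We compare the effect of planting with the fluctuations of $\bar T$.

**Lemma 4.1.** *Let $W=e^{\omega L}$ with $\omega>\nu-J$. With probability $1-o(1)$, we have $T(c)\ge\bar T(c)-W$ and $T(t)\le\bar T(t)+W$.*

**Proof.** We can have $d(t,s)>d(t,\bar s)$ only if the planted copy overlaps the leftmost window of $\bar s$ closest to $t$. Since $h$ is uniform and independent of $t$ and $\bar s$, this has probability at most $2L/N$.

We can have $d(c,s)<d(c,\bar s)$ only if $d(c,\bar s)>r_2$ or some near window of $s$ is an $r_2$-hit for $c$. Each $X_k(c)$ stochastically dominates $Y_0$. So for typical $c$, Lemma 3.3 bounds this probability by
$$e^{-L^2}+L^3\pi_{r_2}+2Lg_{r_2}.$$

By (13) and $J<\kappa$, both bounds are at most $e^{-(J+o(1))L}$. Planting changes each distance by at most $L$, and $nLe^{-(J+o(1))L}=o(W)$. Markov's inequality and Lemma 3.2 complete the proof. □

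The next lemma uses the Kolmogorov–Rogozin inequality [15]. If $V_1,\ldots,V_n$ are independent integer variables and none takes any value with probability above $1-q$, then their sum takes each value with probability $O(1/\sqrt{nq})$, with an absolute constant.

**Lemma 4.2.** *Let $W=e^{\omega L}$ with $0<\omega<\nu/2$. With probability $1-o(1)$, we have $|\bar T(c)-\bar T(t)|>2W$.*

**Proof.** Put $\sigma=N\pi_{r_1}$, so that $1/(4L^3)\le\sigma\le L^{-2}$. For a pattern $y$, let $\mathcal H(y)$ be the event $d(y,\bar s)\le r_1$. If $y$ is typical, Bonferroni's inequality gives
$$\Pr(\mathcal H(y))\ge\sigma-N\Delta_{r_1}(y)-\sigma^2/2\ge3\sigma/4.$$
For every fixed $\bar s$, the event $\mathcal H(y)$ holds for at most a fraction $\sigma$ of all patterns $y$. Therefore the mean of $\Pr(\mathcal H(c)\cap\mathcal H(t)\mid c,t)$ is at most $\sigma^2$. By Markov's inequality and Lemma 3.2, with probability $1-o(1)$ this conditional probability is at most $\sigma/4$ and both patterns are typical.

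Fix such a pair. The integer $d(c,\bar s)-d(t,\bar s)$ is negative with probability at least $\sigma/2$, and positive with probability at least $\sigma/2$. By the Kolmogorov–Rogozin inequality,
$$\Pr\big(|\bar T(c)-\bar T(t)|\le2W\mid c,t\big)=O\big(WL^{3/2}/\sqrt n\big)=o(1).\qquad□$$

These lemmas give a lower bound that matches Theorem 4.1.

**Theorem 4.2.** *Fix $0<p<\frac34$, let $c$ be uniform, and assume (12).*

(1) *If $\nu>2J$, then $c$ is the unique minimizer of $T$ with probability $1-o(1)$.*

(2) *If $\nu<2J$, then $c$ minimizes $T$ with probability $o(1)$.*

**Proof.** By (13), $\Gamma\ge B_{r_1}g_{r_1}=e^{-(J+o(1))L}$. Part (1) follows from Theorem 4.1 and Lemma 3.2.

For part (2), choose $\omega$ with $\max\{0,\nu-J\}<\omega<\nu/2$, and let $W=e^{\omega L}$. Fix $k$ and draw independent uniform patterns $t_1,\ldots,t_k$. With probability $1-o(1)$, the conclusions of Lemmas 4.1 and 4.2 hold for all of them. If $c$ then minimizes $T$, Lemma 4.1 gives $\bar T(c)\le\bar T(t_j)+2W$ for every $j$. Lemma 4.2 strengthens this to $\bar T(c)<\bar T(t_j)$.

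The unplanted sequences are independent of $c$, so $\bar T(c),\bar T(t_1),\ldots,\bar T(t_k)$ are exchangeable. The first is strictly smallest with probability at most $1/(k+1)$. Since $k$ is arbitrary, part (2) follows. □

Thus the critical number of sequences is $m^{2J/\kappa+o(1)}$, and its exponent is always less than 2. If $\kappa<K(p,\frac34)$, then $\beta>p$ and $\Gamma\ge B_{r_1}g_{r_1}\to1$, so $O(L^3)$ sequences suffice. For $p=0.27$, we have $e^{K(p,3/4)}\approx1.66$ and $16\theta=11.68$, which are the values quoted in Section 1.

## 5. CONCLUSION

We studied when the planted motif minimizes the total distance in the VM model with a fixed mutation rate. For a long typical motif, more sequences eventually make it optimal below the sharp threshold $m=\lambda^*(c)(16\theta)^L$. Above the threshold, they favor a pattern with smaller border weight. For a random motif and sequence lengths that grow exponentially with a base less than 4, we also determined the exponent of the number of sequences required.

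These results are asymptotic in $L$, and they concern the optimum of the score rather than the time needed to find it. We have not determined the number of sequences required when $m$ is much larger than $4^L$. It also remains open for which mutation rates the score is consistent for every long motif when $\log m=o(L)$.

## References

1. Liu X, Ma B, Wang L. Voting algorithms for the motif finding problem. In *Proceedings of the Computational Systems Bioinformatics Conference (CSB)* 2008.
2. Li M, Ma B, Wang L. Finding similar regions in many sequences. *Journal of Computer and System Sciences* 2002; **65**: 73–96.
3. Pevzner PA, Sze S-H. Combinatorial approaches to finding subtle signals in DNA sequences. In *Proceedings of ISMB* 2000: 269–278.
4. Buhler J, Tompa M. Finding motifs using random projections. *Journal of Computational Biology* 2002; **9**(2): 225–242.
5. Keich U, Pevzner PA. Subtle motifs: defining the limits of motif finding algorithms. *Bioinformatics* 2002; **18**(10): 1382–1390.
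6. Zia A, Moses AM. Towards a theoretical understanding of false positives in DNA motif finding. *BMC Bioinformatics* 2012; **13**: 151.
7. Fu B, Kao M-Y, Wang L. Discovering almost any hidden motif from multiple sequences. *ACM Transactions on Algorithms* 2011; **7**(2).
8. Fu B, Fu Y, Xue Y. Sublinear time motif discovery from multiple sequences. arXiv:1007.2618.
9. Guibas LJ, Odlyzko AM. String overlaps, pattern matching, and nontransitive games. *Journal of Combinatorial Theory, Series A* 1981; **30**: 183–208.
10. Tompa M. An exact method for finding short motifs in sequences, with application to the ribosome binding site problem. In *Proceedings of ISMB* 1999: 262–271.
11. Felsenstein J. Cases in which parsimony or compatibility methods will be positively misleading. *Systematic Zoology* 1978; **27**: 401–410.
12. Hoeffding W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 1963; **58**(301): 13–30.
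13. Arratia R, Goldstein L, Gordon L. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* 1989; **17**: 9–25.
14. Nielsen PT. A note on bifix-free sequences. *IEEE Transactions on Information Theory* 1973; **19**: 704–706.
15. Rogozin BA. An estimate for concentration functions. *Theory of Probability and Its Applications* 1961; **6**: 94–97.
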